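# Individually Fair $k$-Means in $\tilde O(nd+k^{1.91})$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In individually fair $k$-means, each of $n$ points $x\in\mathbb R^d$ has a radius $\delta(x)$. The task is to choose $k$ centers of minimum $k$-means cost so that every point has a center within its radius. Bateni, Cohen-Addad, Epasto and Lattanzi gave a bicriteria $(O(1),6)$-approximation that runs in $\tilde O(nd+nk^2)$ time. We obtain the same guarantee in $\tilde O(nd+\min\{k^{1.91},\,nk^{1/6}\})$ time, which is near-linear in the input size for all $k\le n^{0.52}$. We also obtain radius factor $3+\varepsilon$ in $\tilde O(nd+k^{O(1/\varepsilon^2)})$ time, and radius factor $O(1/\sqrt\varepsilon)$ in $\tilde O(nd+k^{1+\varepsilon})$ time. To our knowledge, these are the first constant bicriteria approximations for the problem in high dimension that break the $nk$ time barrier.

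## 1 Introduction

The $k$-means objective controls the average quality of a clustering, but it may leave single points far from every center. Individual fairness, proposed by Jung, Kannan and Lutz (2020), adds a guarantee for each point: $x$ must have a center within distance $\delta(x)$. The *standard radius* of $x$ is the least radius at which a ball around $x$ holds $n/k$ input points. With arbitrary radii, the constraints are those of priority $k$-center (Plesník, 1987).

Mahabadi and Vakilian (2020) were the first to optimize a clustering cost under these constraints. Their local search has a constant cost factor and exceeds the radii by a factor of at most $7$. Chakrabarty and Negahbani (2021) improved the cost factor by LP rounding, and Vakilian and Yalçıner (2022) lowered the radius factor to $3$. All three algorithms take time that is a large polynomial in $n$.

Later work concentrated on speed. Chhaya et al. (2022) used coresets. Bateni et al. (2024) gave a sampling-based local search with guarantee $(O(1),6)$ and running time $\tilde O(nd+nk^2)$. Cui, Feng and Huang (2026) used multiple swaps to improve the cost factor, in time that is linear in $n$ and independent of the aspect ratio.

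To our knowledge, every earlier algorithm for high-dimensional inputs spends at least $nk$ time. In general metrics, $\Omega(nk)$ time is needed already for approximating unconstrained $k$-median (Mettu and Plaxton, 2004). In Euclidean space, unconstrained clustering can be done faster. Those algorithms control only the total cost, whereas fairness must hold at each of the $n$ points.

**Our contributions.** We remove the product of $n$ and $k$ from the running time. All results hold with high probability and use at most $k$ centers, all of them input points.

**Theorem 1.1.** *Individually fair $k$-means with arbitrary radii has a bicriteria $(O(1),6)$-approximation algorithm with running time*
$$\tilde O\big(nd+\min\{k^{1.91},\ nk^{1/6}\}\big).$$

For $k=\sqrt n$, the term $nk^2=n^2$ of Bateni et al. disappears. For $k=\Theta(n)$, it drops from $n^3$ to $n^{7/6}$. The radius factor can also be traded against the dependence on $k$.

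**Theorem 1.2.** *For every constant $\varepsilon\in(0,1)$, individually fair $k$-means has*

1. *an $(O(1),3+\varepsilon)$-approximation in time $\tilde O(nd+\min\{k^{O(1/\varepsilon^2)},\ nk^{1-\Omega(\varepsilon)}\})$;*
2. *an $(O(1),O(1/\sqrt\varepsilon))$-approximation in time $\tilde O(nd+k^{1+\varepsilon})$;*
3. *for the standard radii, an $(O(1),O(1))$-approximation in time $\tilde O(nd+k^{1+\varepsilon})$, even if the radii are not given.*

Part 1 improves the radius factor and the running time of Bateni et al. simultaneously. Parts 2 and 3 give near-linear time whenever $k\le n^{1-\Omega(1)}$.

We keep the *anchor points* of Bateni et al., which go back to the critical balls of Mahabadi and Vakilian. We replace local search by the recursive greedy method of Mettu and Plaxton (2003), in the simplified form with approximate balls due to Dupré la Tour and Saulpic (2024). That method finds each center by following a chain of shrinking balls, starting from the most valuable ball available.

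The main new step, Lemma 3.6, shows that chains can be *forced* to start near the anchors, whatever their value. The cost then stays within a constant of the fair optimum, and no additional center is needed. This reduces the problem to approximate nearest-neighbor search among $\tilde O(k)$ points.

The improvement is asymptotic. Our cost factors and the powers of the hidden logarithms are large constants that depend on $\varepsilon$, and we report no experiments.

**Additional related work.** Almost-linear-time constant approximations for unconstrained Euclidean $k$-means are due to Dupré la Tour and Saulpic (2024) and Jiang et al. (2025). Draganov, Saulpic and Schwiegelshohn (2024) build coresets in near-linear time. Filtser et al. (2025) approximate $k$-center within a constant in near-linear time when $k=n^{1-\Omega(1)}$. Ebbens et al. (2024) approximate the standard radii by sampling, for the $k$-center objective. Dabas, Khuller and Maiti (2026) study facility location under individual radii.

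## 2 Preliminaries

Let $X\subset\mathbb R^d$ be a set of $n$ points whose pairwise distances lie in a known range $[1,\Delta]$. We write $B(x,r)$ for a closed ball, $\operatorname{dist}(x,S)=\min_{s\in S}\|x-s\|$, and $\operatorname{cost}(X,S)=\sum_{x\in X}\operatorname{dist}(x,S)^2$.

As in Bateni et al., $\tilde O$ hides powers of $\log(n\Delta)$. "With high probability" means with probability at least $1-(n\Delta)^{-q}$, for a constant $q$ of our choice. Every randomized statement below holds in this sense. Real arithmetic, rounding, and sampling from standard distributions take unit time.

**Problem definition.** The input is $X$, an integer $1\le k<n$, and radii $\delta:X\to\mathbb R_{\ge0}$. A set of at most $k$ points of $\mathbb R^d$ is *fair* if it meets $B(x,\delta(x))$ for every $x\in X$. We assume that a fair set exists, and we let $S^*$ be one of minimum cost $\mathrm{Opt}$. An *$(\alpha,\beta)$-approximation* is a set $S\subseteq X$ with
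$$|S|\le k,\qquad \operatorname{cost}(X,S)\le\alpha\,\mathrm{Opt},\qquad \operatorname{dist}(x,S)\le\beta\,\delta(x)\ \text{ for all }x\in X .$$
Since $S\subseteq X$ while $S^*$ is unrestricted, this covers both the discrete and the continuous version of the problem.

**Two normalizations.** Throughout, $\eta\le1/10$ is a sufficiently small positive constant, and $\theta=1+2\eta$.

First, we clip the radii to $[1/(2\beta),\Delta]$, where $\beta$ is the target radius factor. Projection onto the convex hull of $X$ increases no distance to a point of $X$, so we may take $S^*$ inside the hull. It then remains fair. Raising small radii is harmless, because $\operatorname{dist}(x,S)\le1/2$ implies $x\in S$.

Second, in $\tilde O(nd)$ time we apply a Johnson–Lindenstrauss map into dimension $O(\log(n\Delta))$. We scale it so that all distances in $X\cup S^*$ are multiplied by factors in $[1,1+\eta]$, and we multiply $\delta$ and $\Delta$ by $1+\eta$. The image of $S^*$ is fair and has cost $O(\mathrm{Opt})$, which is all that we use about it. We work in the image from now on. This loses a factor $1+\eta$ in $\beta$, and a distance now takes $\tilde O(1)$ time to compute.

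**Nearest neighbors.** A *$c$-index with exponents $(\tau,\rho)$*, where $\tau\ge1$, is a randomized data structure for a set $P\subseteq X$ of $m$ points. It is built in time $\tilde O(m^\tau)$ and answers a query in time $\tilde O(m^\rho)$. With high probability, for all $x\in X$ simultaneously, its answer $p\in P$ satisfies $\|x-p\|\le c\operatorname{dist}(x,P)$. We query only points of $X$ and build every index with fresh randomness, so adaptive use causes no difficulty.

**Lemma 2.1.** *For all constants $c>1$ and $\eta>0$ there are $c$-indexes with the following exponents:*

- *(a) $\rho=\frac1{2c^2-1}+\eta$ and $\tau=1+\rho$;*
- *(b) $\rho=0$ and $\tau=\big(\frac{c^2+1}{c^2-1}\big)^2+\eta$.*

Part (a) is due to Andoni and Razenshteyn (2015). The exponent in (b) is known with query time $m^{o(1)}$ (Andoni et al., 2017; Christiani, 2017; see also Kapralov, 2015). We need polylogarithmic query time, so Appendix B gives a proof.

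## 3 Fast algorithm

Fix constants $b\ge1$ and $c>1$, and a $c$-index with exponents $(\tau,\rho)$. The objects in the pseudocode are defined in the rest of this section. The proofs of Lemmas 3.1–3.4 are in Appendices A and B.

> **Algorithm 1: Individually fair $k$-means**
> 1. Compute the anchors $A$ (Lemma 3.1).
> 2. Compress $X$ to a weighted set $Y\supseteq A$ (Lemma 3.2).
> 3. Compute neighborhoods $N$ and mass estimates $\mu$ on $Y$ (Lemma 3.3).
> 4. Choose $A'\subseteq A$ and a starting pair $(x_a,r_a)$ for each $a\in A'$ (Lemma 3.4).
> 5. Set $S\gets\{\mathrm{Descend}(x_a,r_a):a\in A'\}$.
> 6. While $|S|<k$, take an unblocked pair $(x,r)$ of maximum value and add $\mathrm{Descend}(x,r)$ to $S$.
> 7. Return $S$.

> **Algorithm 2: $\mathrm{Descend}(x,r)$**
> 1. While $C\Gamma r\ge1$, let $x'$ maximize $\mu(\cdot,r/\Gamma)$ over $N(x,\Gamma r)$, and set $(x,r)\gets(x',r/\Gamma)$.
> 2. Return $x$.

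The first two steps summarize the constraints and the objective, respectively.

**Lemma 3.1.** *In time $\tilde O(nk^\rho+k^\tau)$ we can find a set $A\subseteq X$ of at most $k$ anchors such that:*

- *distinct anchors satisfy $\|a-a'\|>2b\theta\max\{\delta(a),\delta(a')\}$;*
- *every $x\in X$ has an anchor $a$ with $\delta(a)\le\delta(x)$ and $\|x-a\|\le2bc\theta\,\delta(x)$.*

**Lemma 3.2.** *In time $\tilde O(nk^\rho+k^\tau)$ we can find a map $\varphi:X\to X$ with $\sum_x\|x-\varphi(x)\|^2=O(\mathrm{Opt})$, whose image $Y$ contains $A$ and satisfies $k<|Y|=\tilde O(k)$.*

Give $y\in Y$ the weight $w(y)=|\varphi^{-1}(y)|$. For a set $T$, let $w(T)$ be the total weight of $Y\cap T$, and let $\operatorname{cost}_w(T)=\sum_{y\in Y}w(y)\operatorname{dist}(y,T)^2$.

**Lemma 3.3.** *Let $C=\lceil32/\eta\rceil$. For any weighted set $Y\subseteq X$ of $m$ points and any $r>0$, in time $\tilde O(m^{1+\eta})$ we can compute $\tilde O(m^\eta)$ partitions of $Y$ and numbers $\mu(y,r)$ with the following properties. If $N(y,r)$ denotes the union of the parts containing $y$, then*
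$$Y\cap B(y,r)\subseteq N(y,r)\subseteq B(y,Cr),\qquad w(B(y,r))\le\mu(y,r)\le2w(B(y,Cr)).$$

Let $\Gamma=10C$. A *scale* is a number $\Gamma^i$ with $i\in\mathbb Z$. A *pair* $(y,r)$ consists of a point of $Y$ and a scale, and its *value* is
$$\operatorname{val}(y,r)=r^2\mu(y,r).$$
For $r<1/C$ we take $N(y,r)=\{y\}$ and $\mu(y,r)=w(y)$. For $r\ge\Delta$ we take $N(y,r)=Y$ and $\mu(y,r)=n$. So Lemma 3.3 is applied at only $\tilde O(1)$ scales.

For an anchor $a$, let $r_a$ be the scale with $\Gamma^2r_a\le\eta\delta(a)<\Gamma^3r_a$.

**Lemma 3.4.** *We can find $A'\subseteq A$ and points $x_a\in Y$, for $a\in A'$, such that:*

- *(S1) $\|x_a-a\|\le c(1+\eta)\delta(a)$, and $\mu(x_a,r_a)\ge\mu(y,r_a)$ for all $y\in Y\cap B(a,(1+\eta)\delta(a))$;*
- *(S2) the zones $Z_a=B(a,\delta(a))\cup B(x_a,\eta\delta(a))$, for $a\in A'$, are pairwise disjoint;*
- *(S3) every $x\in X$ has some $a\in A'$ with $\delta(a)\le\delta(x)$ and $\|x-x_a\|\le\beta_0\theta\,\delta(x)$.*

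*This can be done (i) with $\beta_0=2bc+1$ in time $\tilde O(k^{1+1/(4b^2-1)+O(\eta)})$, or (ii) when $b=1$, with $\beta_0=5c$ in time $\tilde O(k^{1+\rho}+k^\tau)$.*

The *chain* of a call to Descend is the sequence of pairs that it visits. The returned point $z$ is the *end* of the chain. For the analysis we continue the loop forever. This does not move the point, because $N(x,\Gamma r)=\{x\}$ once $C\Gamma r<1$.

A step from scale $r$ has length at most $C\Gamma r=\Gamma^2r/10$. By a geometric sum, if $(x,r)$ is a pair of a chain and $x'$ is any later point of that chain, including its end, then
$$\|x-x'\|\le\Gamma^2r/5. \tag{1}$$

Finally, let $M=3c\Gamma^3/\eta$, and let $K$ be the least power of $\Gamma$ with $K\ge(M+1)\Gamma^2$. A pair $(y,r)$ is *blocked* if $y\in N(z,Kr)$ for some $z$ in the current set $S$. Thus
$$\operatorname{dist}(y,S)>CKr\ \Longrightarrow\ (y,r)\text{ is unblocked}\ \Longrightarrow\ \operatorname{dist}(y,S)>Kr. \tag{2}$$

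### 3.1 Analysis (Proof of Theorems 1.1 and 1.2)

Both theorems follow from one reduction.

**Theorem 3.5.** *Given a $c$-index with exponents $(\tau,\rho)$ and constants $b\ge1$ and $\varepsilon>0$, Algorithm 1 gives*

- *(i) an $(O(1),2bc+1+\varepsilon)$-approximation in time $\tilde O(nd+nk^\rho+k^\tau+k^{1+1/(4b^2-1)+\varepsilon})$;*
- *(ii) an $(O(1),5c+\varepsilon)$-approximation in time $\tilde O(nd+nk^\rho+k^\tau+k^{1+\varepsilon})$.*

The cost bound rests on the next lemma, which we prove in Section 3.2.

**Lemma 3.6.** *The output of Algorithm 1 satisfies $\operatorname{cost}_w(S)=O(\operatorname{cost}_w(S^*))$.*

*Proof of Theorem 3.5.* **Radii.** By (1), the chain started at $(x_a,r_a)$ ends within $\eta\delta(a)$ of $x_a$. By (S3), $\operatorname{dist}(x,S)\le(\beta_0\theta+\eta)\delta(x)$ for all $x$. In the original space the factor is $(1+\eta)(\beta_0\theta+\eta)$, which is at most $\beta_0+\varepsilon$ for small $\eta$.

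**Cost.** Let $F=\sum_x\|x-\varphi(x)\|^2=O(\mathrm{Opt})$. We have
$$\operatorname{cost}(X,S)\le2F+2\operatorname{cost}_w(S),\qquad \operatorname{cost}_w(S^*)\le2F+2\operatorname{cost}(X,S^*).$$
Lemma 3.6 then gives $\operatorname{cost}(X,S)=O(\mathrm{Opt})$.

**Time.** Lemmas 3.1–3.4 account for steps 1–4. We can maximize a function over $N(y,r)$ for all $y$ at once in time $\tilde O(k^{1+\eta})$, by first maximizing it over each part. So all steps of Descend can be precomputed in this time, after which a call takes $\tilde O(1)$ time.

In step 6 the set $S$ is nonempty, so every pair of scale at least $\Delta$ is blocked. Let $r_{\min}$ be the largest scale below $1/(CK)$. For $r\le r_{\min}$, the pair $(y,r)$ has value $r^2w(y)$ and is blocked exactly when $y\in S$. Since $|Y|>k$, an unblocked pair always exists, and the maximum value is attained at a scale in $[r_{\min},\Delta)$.

We sort these $\tilde O(k)$ pairs by value once. When a center $z$ is opened, we mark the blocked pairs of each scale $r$ by scanning the parts at scale $Kr$ that contain $z$. We skip parts scanned before, so marking takes $\tilde O(k^{1+\eta})$ time in total. ∎

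*Proof of Theorem 1.1.* Apply Theorem 3.5(i) with small $\varepsilon$ and $\eta$, in one of two ways.

- Use the index of Lemma 2.1(b) with $c=2.499$ and $b=1$. Then $2bc+1<6$ and $\big(\frac{c^2+1}{c^2-1}\big)^2<1.909$. The time is $\tilde O(nd+k^{1.91})$.
- Use the index of Lemma 2.1(a) with $c=1.875$ and $b=1.333$. Then $2bc+1<6$, and both $2c^2-1$ and $4b^2-1$ exceed $6$. The time is $\tilde O(nd+nk^{1/6})$. ∎

*Proof of Theorem 1.2.* For part 1, use Theorem 3.5(i) with $b=1$, $c=1+\varepsilon/3$ and accuracy $\varepsilon/3$. The two indexes give $(\tau,\rho)=(O(1/\varepsilon^2),0)$ and $\tau-1=\rho=1-\Omega(\varepsilon)$, respectively.

For part 2, use Theorem 3.5(ii) and Lemma 2.1(b) with $c=\Theta(1/\sqrt\varepsilon)$, noting that
$$\Big(\frac{c^2+1}{c^2-1}\Big)^2=1+\frac{4c^2}{(c^2-1)^2}.$$

For part 3, Lemma C.1 computes radii $\hat\delta$ with $\delta\le\hat\delta\le O(\delta)$. Enlarging the radii does not increase $\mathrm{Opt}$, so it suffices to run part 2 with $\hat\delta$. ∎

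### 3.2 Proof of Lemma 3.6

Like Mettu and Plaxton (2003) and Dupré la Tour and Saulpic (2024), we look in each chain for a ball on which $S^*$ pays. The added difficulty is that chains from step 5 use up centers although their first pairs may have very small value. We match these chains to distinct optimal centers.

Call the chains from step 5 *anchor chains* and those from step 6 *greedy chains*. Order the anchor chains arbitrarily, followed by the greedy chains in order of creation. If $(x,r)$ is the first pair of a chain and $z$ is the end of an earlier chain, then
$$\|x-z\|>\Gamma^2r. \tag{3}$$
For a greedy chain, this follows from (2). For the chain of an anchor $a$, we have $B(x_a,\Gamma^2r_a)\subseteq Z_a$, while $z$ lies in another zone by (1). By (1) and (3) all ends are distinct, so there are exactly $k$ chains.

Let $\lambda$ be the maximum value of a pair that is unblocked at termination. Blocked pairs stay blocked, so the first pair of every greedy chain has value at least $\lambda$.

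A pair $(x,r)$ is *near* if $\operatorname{dist}(x,S^*)\le2Cr$, and *far* otherwise. For each $a\in A'$, fix a center $o_a\in S^*\cap B(a,\delta(a))$.

**Definition 3.7.** A chain with end $z$ may have a *label* in $S^*$ and a *witness* pair, as follows.

1. If $z\in S^*$, the label is $z$ and there is no witness.
2. If $z\notin S^*$ and the chain has a near pair, then it has a last one, $(\bar x,\bar r)$, because the scales tend to zero. The label is a center of $S^*$ within $2C\bar r$ of $\bar x$. The witness is the next pair.
3. If all pairs are far and this is the chain of anchor $a$, the label is $o_a$ and the witness is the first pair.
4. If all pairs are far and the chain is greedy, there is no label and the witness is the first pair.

Let $\operatorname{pay}(\sigma)$ be the value of the witness of chain $\sigma$, or $0$ if it has none.

In cases 1 and 2, inequality (1) shows that the first pair $(x_0,r_0)$ and the label $o$ satisfy
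$$\|x_0-o\|\le\Gamma^2r_0/5+2Cr_0\le\Gamma^2r_0. \tag{4}$$
Hence the label of the chain of anchor $a$ always lies in $Z_a$. By (S2), **distinct anchor chains have distinct labels**.

**Lemma 3.8.** $\sum_\sigma\operatorname{pay}(\sigma)\le4\operatorname{cost}_w(S^*)$.

*Proof.* A witness $(x,r)$ has value at most $2r^2w(B(x,Cr))$. It is far, so every $y\in B(x,Cr)$ has $\operatorname{dist}(y,S^*)>r$.

Suppose that $y\in B(x,Cr)\cap B(x',Cr')$, where $(x,r)$ is the witness of a chain with end $z$, and $(x',r')$ is the witness of a later chain with first pair $(x_0,r_0)$. By (3), (1) and $r'\le r_0$,
$$\Gamma^2r_0<\|x_0-z\|\le\frac{\Gamma^2r_0}5+Cr_0+Cr+\frac{\Gamma^2r}5\le\frac{\Gamma^2(r_0+r)}4 .$$
Thus $r>r_0\ge r'$.

So the witnesses whose balls contain a given $y$ have distinct scales, all below $\operatorname{dist}(y,S^*)$. Their squared scales sum to at most $2\operatorname{dist}(y,S^*)^2$. Multiply by $2w(y)$ and sum over $y$. ∎

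The next lemma lets us treat cases 2 and 3 together.

**Lemma 3.9.** *Suppose a chain has end $z$, label $o$ and witness $(x,r)$. Then $\|z-o\|\le Mr$, and $\operatorname{val}(x,r)\ge\operatorname{val}(y,r)$ for every $y\in Y\cap B(o,r)$.*

*Proof.* In case 2, the last near pair is $(\bar x,\Gamma r)$. By (1),
$$\|z-o\|\le\Gamma^3r/5+2C\Gamma r\le Mr.$$
Every $y\in Y\cap B(o,r)$ is within $r+2C\Gamma r\le\Gamma^2r$ of $\bar x$. It therefore lies in $N(\bar x,\Gamma^2r)$, the set over which $x$ maximizes $\mu(\cdot,r)$.

In case 3, we have $(x,r)=(x_a,r_a)$ and $o=o_a$. By (S1),
$$\|z-o\|\le\big(\eta+c(1+\eta)+1\big)\delta(a)\le3c\,\delta(a)\le Mr_a.$$
Also $B(o,r_a)\subseteq B(a,(1+\eta)\delta(a))$, so (S1) gives the second claim. ∎

We now measure what the final set $S$ loses around each optimal center. Put $L=\Gamma K$. For $o\in S^*\cap S$, let $v_o=0$. For $o\in S^*\setminus S$, let $s_o$ be the largest scale not exceeding $\operatorname{dist}(o,S)/L$, and let
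$$v_o=s_o^2\,w\big(B(o,s_o/2)\big).$$

**Lemma 3.10.** *For every $o\in S^*$ we have $v_o\le\lambda$. Moreover, $v_o\le\operatorname{pay}(\sigma)$ for every chain $\sigma$ with label $o$.*

*Proof.* Assume $v_o>0$, and take $y\in Y\cap B(o,s_o/2)$. For every scale $r\ge s_o$, the ball $B(y,r)$ contains $B(o,s_o/2)$, so $\operatorname{val}(y,r)\ge v_o$.

We have $\operatorname{dist}(y,S)\ge(L-\frac12)s_o>CKs_o$. By (2), the pair $(y,s_o)$ is unblocked at termination, and so $v_o\le\lambda$.

Let $\sigma$ have label $o$. Since $o\notin S$, this is not case 1, so $\sigma$ has a witness $(x,r)$. Lemma 3.9 gives $s_o\le Mr/L\le r$. Hence $y\in B(o,r)$, and the same lemma gives $\operatorname{pay}(\sigma)\ge\operatorname{val}(y,r)\ge v_o$. ∎

**Lemma 3.11.** *If $\sigma$ has no label, or if a later chain has the same label as $\sigma$, then $\operatorname{pay}(\sigma)\ge\lambda$.*

*Proof.* If $\sigma$ has no label, its witness is the first pair of a greedy chain, which has value at least $\lambda$.

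Otherwise, let $\sigma$ have end $z$ and label $o$, and let $\sigma'$ be a later chain with label $o$. Anchor chains come first and have distinct labels, so $\sigma'$ is greedy. Its first pair $(x',r')$ satisfies $\|x'-z\|>Kr'$ by (2), and $\|x'-o\|\le\Gamma^2r'$ by (4). Therefore
$$\|z-o\|>(K-\Gamma^2)r'\ge M\Gamma^2r'.$$
In particular $z\ne o$, so $\sigma$ has a witness $(x,r)$. Lemma 3.9 gives $r>\Gamma^2r'$, and hence $x'\in B(o,r)$. By the same lemma,
$$\operatorname{pay}(\sigma)\ge\operatorname{val}(x',r)\ge r^2w(B(x',Cr'))\ge\tfrac12r^2\mu(x',r')\ge\operatorname{val}(x',r')\ge\lambda.\qquad∎$$

*Proof of Lemma 3.6.* Let $H\subseteq S^*$ be the set of labels. For each $o\in H$, the last chain with label $o$ pays at least $v_o$, by Lemma 3.10. Each of the other $k-|H|$ chains pays at least $\lambda$, by Lemma 3.11. There are at most $k-|H|$ centers in $S^*\setminus H$, and each has $v_o\le\lambda$. With Lemma 3.8, this gives
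$$\sum_{o\in S^*}v_o\le\sum_\sigma\operatorname{pay}(\sigma)\le4\operatorname{cost}_w(S^*).$$

Now take $y\in Y$ with nearest optimal center $o$. Then $\operatorname{dist}(y,S)^2\le2\|y-o\|^2+2\operatorname{dist}(o,S)^2$. The last term is zero if $o\in S$, and is at most $2(\Gamma L)^2s_o^2$ otherwise. In the latter case, either $y\in B(o,s_o/2)$, so that $w(y)s_o^2$ is counted in $v_o$, or $s_o^2\le4\|y-o\|^2$. Summing over $y$,
$$\operatorname{cost}_w(S)\le2\operatorname{cost}_w(S^*)+2(\Gamma L)^2\Big(4\operatorname{cost}_w(S^*)+\sum_ov_o\Big)\le(2+16\Gamma^2L^2)\operatorname{cost}_w(S^*).\qquad∎$$

## 4 Conclusions and Future Work

Euclidean individually fair $k$-means can be approximated with polylogarithmic work per input coordinate, plus a term that depends on $k$ but only polylogarithmically on $n$.

Removing that term for all $k$ would require progress on approximate closest pair. Suppose two points are within distance $r$, and take $k=n-1$ and $\delta\equiv r$. The instance is feasible. Any point omitted by an $(\alpha,\beta)$-approximation has another point within $\beta r$, which one scan finds. We know of no near-linear-time algorithm for finding such a pair in high dimension with constant $\beta$.

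Two questions remain open. Can radius factor $3+\varepsilon$ be reached in $\tilde O(nd+k^2)$ time? Can the running times above be achieved with a small cost factor?

## A Seeding Strategy

We use the logarithmic method of Bentley and Saxe (1980) to support insertions into an index. The inserted points are kept in blocks whose sizes are distinct powers of two, with one index per block. Blocks of equal size are merged and rebuilt. A query asks every block and takes the closest answer. Then $O(k)$ insertions take $\tilde O(k^\tau)$ time in total, and a query takes $\tilde O(k^\rho)$ time.

### A.1 Proof of Lemma 3.1

This is Plesník's greedy procedure with approximate distances. Scan $X$ by nondecreasing radius. The first point is an anchor. For each later point $x$, query the index of the current anchors, and make $x$ an anchor if the answer is farther than $2bc\theta\delta(x)$ from $x$.

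If $x$ does not become an anchor, the answer is the required nearby anchor. If it does, its distance to all earlier anchors exceeds $2b\theta\delta(x)$, and their radii are at most $\delta(x)$. So the balls $B(a,\delta(a))$ are disjoint. Each contains a center of $S^*$, so there are at most $k$ anchors. ∎

### A.2 Proof of Lemma 3.4(i)

Take $A'=A$, and let $x_a$ maximize $\mu(\cdot,r_a)$ over
$$Y_a=Y\cap B(a,(1+\eta)\delta(a)).$$
This set contains $a$, and (S1) holds by construction. Since $Z_a\subseteq B(a,\theta\delta(a))$, Lemma 3.1 gives (S2) and (S3). It remains to compute the disjoint sets $Y_a$ *exactly* by approximate searches.

Split the anchors into $\tilde O(1)$ classes, each with radii in a range $[t,(1+\eta)t)$. Fix a class and put $R=bt\sqrt{2(1-\eta)}$. We use the Euclidean Johnson bound. If anchors $a_1,\dots,a_j$ of this class lie in a ball $B(y,R)$, then
$$\binom j2\,4b^2t^2\le\sum_{i<l}\|a_i-a_l\|^2\le j\sum_i\|a_i-y\|^2\le j^2R^2 .$$
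Hence $j\le1/\eta$.

Sample each anchor of the class independently with probability $\eta$. On the sample, if it is nonempty, build the index of Lemma 2.1(a) with factor
$$c'=b\sqrt{2(1-\eta)}\,/\,(1+\eta)^2>1.$$
Query every $y\in Y$, and test directly whether $y\in Y_a$ for the answer $a$.

Suppose $y\in Y_a$ for an anchor $a$ of this class, so that $\|y-a\|\le(1+\eta)^2t=R/c'$. With probability at least $\eta(1-\eta)^{1/\eta}\ge\eta/4$, the anchor $a$ is sampled and no other anchor in $B(y,R)$ is. The index must then return $a$.

So $O(\log(n\Delta))$ repetitions per class recover all the sets $Y_a$. The time is $\tilde O(k^{1+1/(2c'^2-1)+\eta})=\tilde O(k^{1+1/(4b^2-1)+O(\eta)})$. ∎

### A.3 Proof of Lemma 3.4(ii)

For each of the $\tilde O(1)$ scales $r$ that occur as some $r_a$, sort $Y$ by nonincreasing $\mu(\cdot,r)$. Place a balanced binary tree over this order, and build a $c$-index at every node. This takes $\tilde O(k^\tau)$ time.

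For an anchor $a$, use the tree of scale $r_a$. A node *accepts* if its index returns a point within $c(1+\eta)\delta(a)$ of $a$. Every node containing a point of $Y_a$ accepts. Walk down from the root, moving to the left child if it accepts and to the right child otherwise. Query the final leaf as well. Let $x_a$ be the earliest point, in the sorted order, among the answers of the accepting nodes queried.

Let $y^*$ be the earliest point of $Y_a$. If the walk ends at $y^*$, then $y^*$ is one of these answers. Otherwise, at the step where the walk leaves $y^*$, the left child accepts and $y^*$ lies in the right child. That step supplies an answer earlier than $y^*$. This proves (S1).

The zones may now overlap, so we discard some anchors. Scan $A$ by nondecreasing radius, maintaining an index of the points $a'$ and $x_{a'}$ of all anchors kept so far. Keep the first anchor. Keep a later anchor $a$ exactly when the queries $a$ and $x_a$ both return distances greater than $c\theta\delta(a)$. Let $A'$ be the set of kept anchors.

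If $a$ is kept after $a'$, then all distances between $\{a,x_a\}$ and $\{a',x_{a'}\}$ exceed $\theta\delta(a)$. The balls $B(a,\delta(a))$ and $B(a',\delta(a'))$ are disjoint by Lemma 3.1. For each of the other three pairs of balls, the radii sum to at most $(1+\eta)\delta(a)$. This proves (S2).

If $a$ is discarded, then some earlier kept anchor $a'$ satisfies
$$\|a-x_{a'}\|\le c(1+\eta)\delta(a)+c\theta\delta(a)+c(1+\eta)\delta(a')\le3c\theta\delta(a).$$
If $a$ is kept, the same bound holds with $a'=a$. Together with Lemma 3.1 for $b=1$, this gives (S3) with $\beta_0=5c$. There are $\tilde O(k)$ queries in total. ∎

## B Proofs for Sections 2 and 3

### B.1 Proof of Lemma 2.1

It suffices to solve the *$(c_0,r)$-near neighbor* problem for a constant $c_0<c$ close to $c$. In that problem, a fixed query within $r$ of $P$ must receive a point of $P$ within $c_0r$, with constant probability.

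To obtain an index, build $O(\log(n\Delta))$ copies for each radius $r=(c/c_0)^i/(2c)$, from $i=0$ up to the first radius exceeding $\Delta$. Return the closest answer. The smallest radius handles queries that belong to $P$. Both exponents are continuous in the approximation factor, so below we write $c$ for $c_0$. We also rescale so that $r=1$.

**Part (a).** Theorem 1.1 of Andoni and Razenshteyn (2015) solves the near neighbor problem on $m$ points in dimension $D$, for fixed $c>1$. It has preprocessing time $O(Dm^{1+\rho+o(1)})$ and query time $O(Dm^{\rho+o(1)})$, where $\rho=1/(2c^2-1)$. Here $D=\tilde O(1)$, which gives (a).

**Part (b).** We combine table lookup (Indyk and Motwani, 1998) with projection followed by quantization (Andoni and Indyk, 2006). We use two facts.

- By Rogers (1959), there are lattices in $\mathbb R^s$ of covering radius $1$ whose determinant is at least $e^{-o(s)}V_s$, where $V_s$ is the volume of the unit ball.
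- By Stirling's formula, $(1-o(1))\,2\pi e/s\le V_s^{2/s}\le2\pi e/s$.

*Parameters.* Define
$$h(\ell)=\frac{(1-\xi)\ell^2-1-3\xi}{2\ell},$$
where $\xi>0$ is a constant small enough that $h(c)>0$. The function $h$ is increasing. Choose a constant $\sigma\ge1$ so large that
$$\kappa:=\frac{h(c)^2}{2(1+\xi)\sigma^2}\le\frac{\xi^2}4 .$$

Scale a Rogers lattice $\Lambda_s$ so that a uniform point of its Voronoi cell has mean squared norm $\sigma^2s$. Its covering radius is then at least $\sigma\sqrt s$. For a large enough constant $s$, it follows that
$$(\det\Lambda_s)^{2/s}\ge2\pi e\,\sigma^2e^{-\xi/\sigma^2}.$$
Let $t=\kappa^{-1}\ln m+O(1)$ be a multiple of $s$, with a sufficiently large additive term. Let $\Lambda\subset\mathbb R^t$ be the product of $t/s$ copies of $\Lambda_s$, and put $R=\sigma^2+1+2\xi$.

*The structure.* Let $f(x)=Gx+u$. Here $G$ has $t$ rows of independent standard Gaussian entries, and $u$ is independent of $G$ and uniform in a fundamental cell of $\Lambda$. For each $p\in P$ and each $v\in\Lambda$ with $\|v-f(p)\|^2\le Rt$, write $p$ into a dictionary under the key $v$, overwriting any earlier entry. A query $q$ reads the entry of the lattice point nearest to $f(q)$. That point is found block by block in $\tilde O(1)$ time.

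*Construction time.* Averaged over $u$, the number of keys written for one point is the volume of the ball divided by $\det\Lambda$. This is at most
$$\big(R\,e^{\xi/\sigma^2}/\sigma^2\big)^{t/2}\le\exp\Big(\frac{(1+3\xi)t}{2\sigma^2}\Big)=O\big(m^{(1+3\xi)(1+\xi)/h(c)^2}\big).$$
As $\xi\to0$, the exponent tends to $4c^2/(c^2-1)^2$. Summing over the $m$ points gives the claimed $\tau$. We abandon the construction if it writes more than ten times this bound, which happens with probability at most $1/10$.

The keys are listed by depth-first search over the blocks. Each block has $t^{O(s)}$ candidates. We extend a prefix only if it stays inside the ball when every remaining block takes its nearest lattice point. So every explored prefix leads to a key, and each key costs $\tilde O(1)$ time.

*Correctness.* Let $v$ be the key read by $q$, and let $\zeta=v-f(q)$. Given $G$, the vector $\zeta$ is uniform in the Voronoi cell of $\Lambda$. It is therefore independent of $G$, and its blocks are independent and identically distributed. For large $t$, with probability at least $9/10$,
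$$(\sigma^2-\xi)t\le\|\zeta\|^2\le(\sigma^2+\xi)t.$$
Fix such a $\zeta$. For a point $p$ at distance $\ell$ from $q$, we have $v-f(p)=\zeta+\ell g$, where $g$ is a standard Gaussian vector in $\mathbb R^t$.

If $\ell\le1$, then with probability at least $9/10$, for large $t$,
$$\|\zeta+\ell g\|^2\le\|\zeta\|^2+2|\langle\zeta,g\rangle|+\|g\|^2\le Rt.$$
In that case the entry of $v$ is nonempty.

If $\ell>c$, then $\|\zeta+\ell g\|^2\le Rt$ forces $\|g\|^2<(1-\xi)t$ or $\langle\zeta,g\rangle\le-h(c)t$. The chi-squared and Gaussian tail bounds give these events probability at most $e^{-\xi^2t/4}$ and $e^{-\kappa t}$, respectively. So the probability that some point farther than $c$ from $q$ is written under $v$ is at most $2me^{-\kappa t}\le1/10$.

The total failure probability is at most $4/10$. ∎

### B.2 Proof of Lemma 3.2

We use the successive sampling of Mettu and Plaxton (2004), with an index in place of exact search. Start with $U=X$. While $U$ is nonempty, do the following.

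1. Draw $O(k\log(n\Delta))$ uniform samples from $U$, build a $c$-index on them, and query every point of $U$.
2. Take the $\lceil|U|/2\rceil$ points with the smallest returned distances. Let $\varphi$ map them to their answers, and remove them from $U$.

At the end, reset $\varphi(x)=x$ on $A$ and on $k+1$ arbitrary points. There are $O(\log n)$ rounds, which gives the bounds on the time and on $|Y|$.

Let $D_1\ge\dots\ge D_n$ be the distances of the points of $X$ to $S^*$. Consider a round with $|U|=u$, and put $j=\lceil u/4\rceil$. More than $3u/4$ points of $U$ are within $D_j$ of $S^*$. Group them by their nearest optimal center. Groups of size below $u/(8k)$ hold at most $u/8$ points in total, and with high probability the sample meets every other group. So more than half of $U$ has returned distance at most $2cD_j$.

The round therefore contributes at most
$$4c^2uD_j^2\le32c^2\sum_{j/2<l\le j}D_l^2$$
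to $\sum_x\|x-\varphi(x)\|^2$. The term $D_l^2$ occurs on the right only if $l\le u<8l$, which holds in at most three rounds. The total is $O(\operatorname{cost}(X,S^*))$. ∎

### B.3 Proof of Lemma 3.3

Assume $m\ge2$, since $m=1$ is trivial. We use the hash functions of Datar et al. (2004),
$$x\mapsto\lfloor(\langle g,x\rangle+u)/W\rfloor,$$
where $W=Cr/4$, $g$ is a standard Gaussian vector, and $u$ is uniform in $[0,W)$. Two points within distance $r$ collide with probability at least $1-4/C$. Two points farther apart than $Cr/2$ collide with probability at most $1/2$.

Partition $Y$ by the values of $j=\lceil3\log_2m\rceil$ independent hash functions. If a part has a point farther than $Cr/2$ from its first point, split that part into singletons. Every part now has diameter at most $Cr$.

Two fixed points within distance $r$ agree on all the hash functions with probability at least $(1-4/C)^j\ge m^{-32/C}\ge m^{-\eta}$. The probability that any part is split is at most $\binom m2 2^{-j}\le1/(2m)$. So the two points share a part with probability at least $m^{-\eta}/2$. Taking $\tilde O(m^\eta)$ independent partitions gives the claim about $N$.

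For $\mu$ we use the estimator of Cohen (1997). Give each $y$ an independent exponential variable of rate $w(y)$. The minimum over $N(y,r)$ is exponential with rate $w(N(y,r))$, and all these minima can be computed through the parts in time $\tilde O(m^{1+\eta})$.

Let $E_y$ be the average of this minimum over $O(\log(n\Delta))$ trials. With high probability, $E_y\cdot w(N(y,r))\in[3/4,5/4]$. Then $\mu(y,r)=5/(4E_y)$ lies between $w(N(y,r))$ and $2w(N(y,r))$. ∎

## C Further Theoretical Considerations

Computing the standard radii directly takes quadratic time. The next lemma avoids this. Its proof uses random padded partitions in the style of Mendel and Naor (2007), which allow points to be counted exactly.

**Lemma C.1.** *Let $\delta$ be the standard radii. For every constant $\varepsilon>0$, in time $\tilde O(nd+k^{1+\varepsilon})$ we can compute $\hat\delta$ with $\delta(x)\le\hat\delta(x)\le O(\delta(x))$ for all $x\in X$.*

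*Proof.* The dimension reduction of Section 2 multiplies each standard radius by a factor in $[1,1+\eta]$, so we work in its image. Since $k<n$, all radii lie in $[1,\Delta]$.

Let $Q$ be the set formed by $O(k\log(n\Delta))$ uniform samples from $X$, and put $m=|Q|$. With high probability, $Q$ meets every ball $B(x,\delta(x))$. Build the index of Lemma 2.1(b) on $Q$, with a constant $c$ so large that $\tau\le1+2\eta$. Let $\psi(x)$ be its answer to $x$.

For each $r=1,2,4,\dots$ up to $2(3c+1)\Delta$, apply Lemma 3.3 to $Q$. Join two points of $Q$ if they share a part, and let $N^j(q)$ be the set of points within $j$ hops of $q$. The *load* of $q$ is the number of $x\in X$ with $\psi(x)=q$ and $\|x-q\|\le r$.

Let $J=\lceil1/\eta\rceil$. In one *trial*, rank $Q$ uniformly at random. For each odd $j<2J$, partition $Q$ into *groups* according to the first-ranked point of $N^j(q)$. A trial needs $O(J)$ rounds of taking minima over neighborhoods, so it takes $\tilde O(m^{1+\eta})$ time. Every group has diameter at most $4JCr$.

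Run $\tilde O(m^\eta)$ trials. Call $q$ *rich at $r$* if some group containing it has total load at least $n/k$. Set
$$\hat\delta(x)=(4JC+2)\,r,$$
where $r$ is the least radius such that $\|x-\psi(x)\|\le r$ and $\psi(x)$ is rich at $r$. All points counted in the load of that group lie within $\hat\delta(x)$ of $x$. Hence $\hat\delta(x)\ge\delta(x)$.

For the upper bound, which also shows that $\hat\delta(x)$ is defined, take the least power of two $r\ge(3c+1)\delta(x)$. Let $q=\psi(x)$. Every $x'\in X\cap B(x,\delta(x))$ satisfies
$$\|x'-\psi(x')\|\le2c\,\delta(x)\le r,\qquad\|\psi(x')-q\|\le(2c+1+c)\,\delta(x)\le r.$$
So $N^1(q)$ has total load at least $n/k$.

Since $|N^0(q)|=1$ and $|N^{2J}(q)|\le m$, some odd $j<2J$ has $|N^{j+1}(q)|\le m^\eta|N^{j-1}(q)|$. With probability at least $m^{-\eta}$, the first-ranked point of $N^{j+1}(q)$ lies in $N^{j-1}(q)$. Every $q'\in N^1(q)$ satisfies $N^{j-1}(q)\subseteq N^j(q')\subseteq N^{j+1}(q)$, so in that event all of $N^1(q)$ lies in one group.

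Hence $q$ is rich at $r$ with high probability, and $\hat\delta(x)\le2(3c+1)(4JC+2)\delta(x)$. The total time is $\tilde O(nd+k^{1+2\eta})$, and we take $\eta\le\varepsilon/2$. ∎
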